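# Tight Space–Time Trade-offs for KD and Trinary-Projection Trees without Backtracking in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study partition trees that answer every $(1+\varepsilon)$-approximate nearest neighbor query by scanning at most $t$ candidates stored in one leaf. The Euclidean dimension $d$ is fixed, and a data point may be stored in many leaves. For every $t$ above a constant and all sufficiently large $n$, we determine the optimal worst-case storage of KD trees and trinary-projection trees up to a factor $\log^2(1/\varepsilon)$. When $t$ has order $\varepsilon^{-\beta}$ with $0\le\beta\le(d-1)/2$, both need storage about $n\varepsilon^{-e(\beta)}$. The exponent $e(\beta)$ is explicit and lies within $1$ of $(\sqrt{d-1}-\sqrt{2\beta})^2$. This closes the gap in the trade-off for approximate Voronoi diagrams with box cells. For $\beta\ge(d-1)/18$, it also improves the best published trade-off known to us for any data structure. Real weights change the answer: with $t=1$ and $s$ coordinates per split, $2\le s\le d/4+1$, the storage exponent is $d-\Theta(\sqrt{sd})$.

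**Index Terms**—Approximate nearest neighbor search, KD trees, trinary-projection trees, approximate Voronoi diagrams.

## 1 Introduction

An index for approximate nearest neighbor (ANN) search is judged by its storage, by the cost of reaching a set of candidates, and by the number of candidates it examines. In a partition tree, all three depend on the splitting hyperplanes.

Wang et al. [1] introduced trinary-projection (TP) trees, whose splitting directions have entries in $\{-1,0,1\}$. These splits are cheap to evaluate and more flexible than those of a KD tree. Their experiments favor TP trees under a fixed search budget. Their worst-case guarantee, however, allows about $(\alpha\sqrt d/\varepsilon)^d$ cells to be visited, where $\alpha$ is the aspect ratio.

We ask how large a tree must be to guarantee error $\varepsilon$ within a budget of $t$ candidates, and how much the choice of directions matters. The answer was not known even for KD trees.

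### 1.1 Related Work

Below, the query time is about $\log n+\varepsilon^{-\beta}$. The *storage exponent* is the power of $1/\varepsilon$ in the storage per data point.

#### 1.1.1 Partition Trees

Arya et al. [2] obtained linear storage and query time $O(\varepsilon^{-d}\log n)$ by priority search. Har-Peled [3] introduced approximate Voronoi diagrams, which avoid backtracking by storing answers in cells.

Arya, Malamatos and Mount [4] studied such diagrams with several candidates per cell and achieved storage exponent $d-1-2\beta$. Their lower bounds, for cells made from fat boxes, nearly match at the ends of the trade-off and leave a gap in between.

Arya, da Fonseca and Mount [5] improved the upper bound through approximate polytope membership. They subdivide a quadtree cell until $t$ halfspaces suffice in it. Their upper and lower bounds for this rule also differ.

#### 1.1.2 Others

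The best published trade-off known to us is due to Arya, da Fonseca and Mount [6]. It uses a directed acyclic graph of ellipsoids and has storage exponent $d/2-\beta$. Recent work treats doubling metrics [7] and standard KD trees on random data [8].

### 1.2 Our Approach

We divide the Voronoi cells that meet a small cube into two classes. A cell that is wide in many directions is crossed near its center by one of a few low-dimensional slices. Candidates that are accurate on those slices are then accurate on all such cells. A cell in the other class is thin in many directions, and a convex set can be thin at only a few cubes. Choosing the slice dimension separately for each cube gives the upper bound (Theorem 1).

The matching lower bound (Theorem 2) holds for every fixed finite set of directions, with no restriction on depth or aspect ratio. Theorem 3 shows that sparse splits with real weights can beat it.

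**TABLE 1.** Storage exponents, with numerical values for $d=17$.

| Structure | Exponent | $\beta=0$ | $\beta=2$ | $\beta=4.5$ |
|---|---|---|---|---|
| Box cells [4] | $d-1-2\beta$ | 16 | 12 | 7 |
| Ellipsoid hierarchy [6] | $d/2-\beta$ | 8.5 | 6.5 | 4 |
| KD and TP trees (this paper, tight) | $e(\beta)$ | 15 | 4 | 1 |

Several ingredients are borrowed. The reduction to base cubes follows [4], and subdividing until a budget is met follows [5]. The approximation on a slice is a form of Dudley's construction [9]. The use of a central point is familiar from Macbeath regions [6]. The spherical hard instances adapt the cylinder constructions of [4], [5], and the dimension count in Theorem 3 is in the style of Valiant [10].

## 2 Definition

### 2.1 Partition Tree

Let $\mathcal X\subset\mathbb R^d$ have $n$ points, with $d\ge2$ and $0<\varepsilon\le1/2$. Constants may depend on $d$. Write $\delta(q)=\operatorname{dist}(q,\mathcal X)$. A point $p\in\mathcal X$ is *valid* for $q$ if $\|q-p\|\le(1+\varepsilon)\delta(q)$.

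A partition tree is a finite binary tree with a test $w\cdot q\le b$ at each internal node. It is

- a *KD tree* if each $w$ is a coordinate vector;
- a *TP tree* if each $w$ lies in $\{-1,0,1\}^d$;
- *$s$-sparse* if each $w$ has at most $s$ nonzero real entries.

### 2.2 Candidate Lists

A *$(t,\varepsilon)$-tree* stores at each leaf a list of at most $t$ data points. The list must contain a valid point for every query reaching that leaf. A point may occur in many lists and need not lie in their cells. The *size* of the tree is the total length of its lists.

Validity is a closed condition, so we take cells to be closed polyhedra.

### 2.3 Trade-off Function

For $1\le k\le d-1$, put $\theta_k=\varepsilon t^{2/k}$. Define
$$
\Psi(t,\varepsilon)=1+\sum_{k=1}^{d-2}\theta_k^{-(d-1-k)}+\theta_{d-1}^{-1/2}.
$$

## 3 Construction

All proofs are given in the supplemental material at the end.

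### 3.1 Base Cubes

**Lemma 1.** *There is a KD tree with $O(n\log(1/\varepsilon))$ leaves in which every leaf either has one point valid throughout it or is a "base cube" $B$. A base cube of side $\ell$ comes with a set $\mathcal X_B\subseteq\mathcal X$ lying within distance $O(\ell)$ of $B$, and*
$$
\delta(q)\ge\ell,\qquad \operatorname{dist}(q,\mathcal X_B)\le\delta(q)+\varepsilon\ell/4\qquad(q\in B).
$$
*Moreover, $\sum_B|\mathcal X_B|=O(n\log(1/\varepsilon))$.*

Fix a base cube and rescale it to $[0,1]^d$. Call the points of $\mathcal X_B$ *sites*, and let $V_p\subseteq\mathbb R^d$ be the Voronoi cell of $p$ among the sites. The *excess* of $p$ at $q$ is
$$
\xi_p(q)=\|q-p\|^2-\operatorname{dist}(q,\mathcal X_B)^2 .
$$
A list *serves* a set if at each point of the set some listed site has excess at most $\varepsilon$.

Such a site is valid for $q\in B$. Indeed, $\delta(q)\ge1$ gives
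$$
\|q-p\|\le\operatorname{dist}(q,\mathcal X_B)+\varepsilon/2\le(1+\varepsilon)\delta(q).
$$

### 3.2 Thin Sites

Let $Q\subseteq B$ be a dyadic cube of side $r$, and let $Q^+$ be the concentric cube of side $10d^2r$. Let $\Delta_Q$ be the diameter of the set of sites whose Voronoi cells meet $Q^+$. Thus $\Delta_Q=O(1)$.

For a set $J$ of coordinates, a subscript $J$ denotes projection onto those coordinates. The *column* of $Q$ over $J$ is
$$
\operatorname{col}_J(Q)=\{x\in\mathbb R^d:x_J\in Q_J\}.
$$
A site $p$ is *$k$-thin at $Q$* if $V_p$ meets $Q$ and
$$
V_p\cap\operatorname{col}_J(Q)\subseteq Q^+\quad\text{for some $J$ with }|J|=d-k.
$$

The next lemma shows that the other sites can be replaced by a short list.

**Lemma 2.** *There is a constant $C_1$ such that, for every $Q$ and $1\le k\le d$, the cube $Q$ is served by its $k$-thin sites together with at most*
$$
L_k(Q)=C_1\max\{1,\Delta_Qr/\varepsilon\}^{(k-1)/2}
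$$
*further sites.*

Thin sites, in turn, are rarely repeated.

**Lemma 3.** *Fix a site $p$, a side length $r$ and $1\le k\le d$. Then $p$ is $k$-thin at $O(r^{-(d-k)})$ cubes of side $r$. If $k\le d-1$ and $\Delta>0$, only $O((r/\Delta)\,r^{-(d-k)})$ of those cubes have $\Delta_Q\ge\Delta$.*

### 3.3 Splitting Rule

Assume $t\ge t_0:=\lceil2C_1\rceil$. We run Algorithm 1 on each base cube, with $c_0$ a sufficiently small constant.

**Algorithm 1** Refine($Q$), for a cube of side $r$

1. If $r\le c_0\varepsilon$, store a site nearest to the center of $Q$ and stop.
2. Let $k(Q)$ be the largest $k\in\{1,\dots,d\}$ with $L_k(Q)\le t/2$.
3. If at most $t/2$ sites are $k(Q)$-thin at $Q$, store the list from Lemma 2 and stop.
4. Otherwise, halve $Q$ along every coordinate and refine the $2^d$ subcubes.

Step 2 is well defined because $L_1(Q)=C_1$.

## 4 Analysis

### 4.1 Storage Cost

**Theorem 1.** *For every $t\ge t_0(d)$, every set of $n$ points in $\mathbb R^d$ has a KD $(t,\varepsilon)$-tree of size*
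$$
O\big(n\,\Psi(t,\varepsilon)\log^2(1/\varepsilon)\big).
$$

### 4.2 Search Time Complexity

The tree need not be balanced, but each of its nodes has a box as its cell. We can therefore test in constant time whether a query lies below a given node. A centroid decomposition of the tree finds the leaf with $O(\log(n/\varepsilon))$ such tests and increases the storage by a constant factor. Including the scan, the worst-case query time is
$$
O(\log(n/\varepsilon)+t).
$$

### 4.3 Optimality

**Theorem 2.** *Fix a finite set $A$ of directions in $\mathbb R^d$. For every $t\ge1$ and $n\ge\varepsilon^{-(d-1)/2}$, there is an $n$-point set on which every $(t,\varepsilon)$-tree with splitting directions in $A$ has size*
$$
\Omega\big(n\,\Psi(t,\varepsilon)\big).
$$
*The constant depends only on $d$ and $A$. The same bound holds for any cover of $\mathbb R^d$ by polyhedra with constraint normals in $\pm A$, each carrying a list of at most $t$ candidates.*

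Taking $A=\{-1,0,1\}^d\setminus\{0\}$ covers all TP trees.

**Corollary 1.** *Let $0\le\beta\le(d-1)/2$, $t=\lceil t_0\varepsilon^{-\beta}\rceil$ and $n\ge\varepsilon^{-(d-1)/2}$. Up to a factor $O(\log^2(1/\varepsilon))$, the optimal worst-case size of both KD and TP $(t,\varepsilon)$-trees is $n\varepsilon^{-e(\beta)}$, where*
$$
e(\beta)=\max_{k\in\{1,\dots,d-1\}}\Big(1-\frac{2\beta}{k}\Big)\max\Big\{d-1-k,\ \frac12\Big\}.
$$
*This exponent satisfies*
$$
-1\le e(\beta)-\big(\sqrt{d-1}-\sqrt{2\beta}\big)^2\le\tfrac14 .
$$
*For $\beta\ge(d-1)/18$, it is strictly smaller than the exponent $d/2-\beta$ of [6].*

## 5 Discussion

### 5.1 Sparsity vs. Weight Alphabet

The design in [1] restricts both the number of coordinates in a split and their weights. Theorem 2 uses only the restriction on weights. Removing it changes the exponent, even with two coordinates per split.

**Theorem 3.** *Let $2\le s\le d/4+1$ and $\sigma=s-1$.*

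*(a) Every $n$-point set has an $s$-sparse $(1,\varepsilon)$-tree of size*
$$
O\big(n\log(1/\varepsilon)\,\varepsilon^{-d+\sqrt{\sigma d}/4}\big).
$$

*(b) For every $n\ge d+1$, there is an $n$-point set on which every $s$-sparse $(1,\varepsilon)$-tree has size*
$$
\Omega\big(n\,\varepsilon^{-d+2\sqrt{\sigma d}+1}\big).
$$

With any constant candidate budget, TP trees have storage exponent at least $d-2$, even if every split uses all coordinates. Two coordinates with real weights achieve $d-\sqrt d/4$ with a single candidate.

### 5.2 Scope

The results concern one tree, no backtracking, and correctness on every query. The lower bounds do not apply to priority search or to forests. Constants depend on $d$, so the results are consistent with the gains measured in [1] on high-dimensional descriptors. We have not analyzed construction time, and Theorem 1 does not cover $t<t_0$.

## 6 Conclusion

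In fixed dimension, with candidate budgets above a constant, KD trees and TP trees without backtracking have the same optimal worst-case trade-off up to logarithmic factors. Approximating on low-dimensional slices and charging thin Voronoi cells attains it. For small budgets in large dimension, real weights on a few coordinates achieve a storage exponent that no fixed finite set of directions can reach.

## Supplemental Material

We use three facts repeatedly.

**(F1)** By John's theorem [11], a nonempty compact convex set $K\subset\mathbb R^d$ satisfies $z+E\subseteq K\subseteq z+dE$ for some point $z$ and some centered, possibly degenerate, ellipsoid $E$.

**(F2)** An $m$-dimensional subspace $U$ is a graph over some set $J$ of $m$ coordinates, with coefficients of absolute value at most $1$. To see this, choose a largest minor of a basis matrix and apply Cramer's rule. In particular, $\|u\|\le d\|u_J\|$ on $U$. The projection onto $J$ of a radius-$\rho$ ball of $U$ therefore contains a ball of radius $\rho/d$.

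**(F3)** If $p,p'$ are nearest sites of $x,x'$ respectively, then expanding the squares gives
$$
\xi_{p'}(x)\le\xi_{p'}(x)+\xi_p(x')=2(x-x')\cdot(p-p').
$$

### A Proof of Lemma 1

Prefixes of a farthest-first ordering give nested sets $N_i\supseteq N_{i+1}$, $i\in\mathbb Z$, with two properties. The points of $N_i$ are more than $\varepsilon2^{i-2}$ apart, and every data point is within that distance of $N_i$.

For a dyadic cube $B$ with side $\ell=2^i$ and center $x$, let $\mathcal X_B$ consist of the points of $N_i$ within $13\sqrt d\,\ell$ of $x$. Call $B$ *critical* if
$$
2\sqrt d\,\ell\le\delta(x)\le7\sqrt d\,\ell\quad\text{and}\quad|\mathcal X_B|\ge2 .
$$
Critical cubes have the required distance properties by the triangle inequality.

**Counting.** Let $M_i$ be the set of points of $N_i$ having another point of $N_i$, a partner, within $26\sqrt d\,2^i$. Choose an integer $m=O(\log(1/\varepsilon))$ with $\varepsilon2^{m-2}\ge52\sqrt d$. Points of $M_i\cap N_{i+m}$ have distinct partners, all outside $N_{i+m}$. Hence
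$$
|M_i|\le2(|N_i|-|N_{i+m}|),\qquad\text{so}\qquad\sum_i|M_i|\le2mn .
$$
A critical cube of side $2^i$ has $\mathcal X_B\subseteq M_i$, and each point lies in $O(1)$ such sets. Thus $\sum_B|\mathcal X_B|=O(mn)$.

**The tree.** Take the maximal critical cubes as base cubes. First split space into orthants. In a region containing base cubes, isolate their smallest enclosing dyadic cube with at most $2d$ cuts. Unless this is a base cube, divide it into its $2^d$ children and recurse. Each division separates base cubes, so there are $O(mn)$ leaves.

**The other leaves.** Let $\Gamma$ be another leaf. Choose $q_0\in\operatorname{int}\Gamma\setminus\mathcal X$ and a nearest data point $p_0$ of $q_0$. Suppose some $q\in\operatorname{int}\Gamma\setminus\mathcal X$ satisfies
$$
1+\varepsilon<\|q-p_0\|/\delta(q)\le2 .
$$
Take a dyadic cube containing $q$ whose side obeys $3\sqrt d\,\ell\le\delta(q)<6\sqrt d\,\ell$. The point $p_0$ and a nearest point of $q$ are more than $3\varepsilon\ell$ apart. Their net representatives are distinct and lie within $13\sqrt d\,\ell$ of the center. This cube is therefore critical, which is impossible because it overlaps $\Gamma$.

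The ratio $\|q-p_0\|/\delta(q)$ is continuous on the connected set $\operatorname{int}\Gamma\setminus\mathcal X$. It equals $1$ at $q_0$ and avoids $(1+\varepsilon,2]$, so it never exceeds $1+\varepsilon$. By continuity, $p_0$ is valid on all of $\Gamma$. ∎

### B Proof of Lemma 2

A *slice* is a section of $Q^+$ obtained by fixing $d-k+1$ coordinates at multiples of $r/d^2$. There are $O(1)$ slices, each of dimension $k-1$. Put $\eta=\varepsilon/(2d+2)$. If $\Delta_Q=0$, one site serves $Q$, so assume $\Delta_Q>0$.

**Step 1: a list for the slices.** Let $G$ be a slice and $\pi$ the projection onto its direction space. For $x\in G$, choose a nearest site $p(x)$ and put
$$
Y(x)=x/r+\pi p(x)/\Delta_Q .
$$
The image of $Y$ has diameter $O(1)$ and lies in a $(k-1)$-flat. By (F3) and the inequality $4a\cdot b\le\|a+b\|^2$,
$$
\xi_{p(x')}(x)\le\tfrac12\,r\Delta_Q\|Y(x)-Y(x')\|^2\qquad(x,x'\in G).
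$$
Cover the image by grid cells of diameter $\sqrt{\eta/(r\Delta_Q)}$. For each occupied cell, list $p(x')$ for one $x'$ mapped into it. Over all slices, this uses at most $L_k(Q)$ sites. Every slice point now has a listed site of excess at most $\eta$.

Now let $V_p$ meet $Q$. Apply (F1) to $V_p\cap Q^+$, and let $a_1\ge\dots\ge a_d$ be the semi-axes of $E$.

**Step 2: if $a_{d-k+1}\ge r$, the list serves $V_p\cap Q$.** The set $z+E/2$ contains a $(d-k+1)$-dimensional ball of radius $r/2$. By (F2), its projection onto some $d-k+1$ coordinates contains a ball of radius $r/(2d)$. That ball contains a point of the grid of spacing $r/d^2$. Hence some $x\in z+E/2$ lies on a slice.

Choose a listed $p'$ with $\xi_{p'}(x)\le\eta$. For $y\in V_p\cap Q$ we have $x-y\in(d+\frac12)E$, so
$$
x^*=x+\frac{x-y}{2d+1}\in z+E\subseteq V_p .
$$
On $V_p$, the excess $\xi_{p'}(q)=\|q-p'\|^2-\|q-p\|^2$ is affine and nonnegative. Therefore
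$$
\xi_{p'}(y)=(2d+2)\xi_{p'}(x)-(2d+1)\xi_{p'}(x^*)\le\varepsilon .
$$

**Step 3: if $a_{d-k+1}<r$, then $p$ is $k$-thin at $Q$.** Let $U$ be spanned by the first $d-k$ axes of $E$, and choose $J$ for $U$ by (F2).

Take $y,y'\in V_p\cap Q^+\cap\operatorname{col}_J(Q)$. Then $y-y'=u+w$ with $u\in U$ and $\|w\|\le2dr$. It follows that $\|u_J\|\le3dr$, and so
$$
\|y-y'\|\le3d^2r+2dr\le4d^2r .
$$
This is less than the distance from $Q$ to the boundary of $Q^+$. The convex set $V_p\cap\operatorname{col}_J(Q)$ meets $Q$ and cannot reach that boundary, so it lies in $Q^+$.

The Voronoi cells cover $Q$, so Steps 2 and 3 prove the lemma. ∎

### C Proof of Lemma 3

There are $O(1)$ choices of $J$. Fix one, and consider the cubes at which it witnesses thinness. These lie in $r^{-(d-k)}$ columns.

If a column contains such a cube, its intersection with $V_p$ has diameter $O(r)$. Every other such cube in that column meets this intersection. Thus each column contributes $O(1)$ cubes, which proves the first bound.

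For the second bound, suppose $\Delta_Q\ge\Delta$. Then $\Delta=O(1)$, and some site $p'$ with $D=\|p-p'\|\ge\Delta/2$ has a Voronoi cell meeting $Q^+$. The affine function
$$
g(x)=\|x-p'\|^2-\|x-p\|^2
$$
is nonnegative on $V_p$, equals $D^2$ at $p$, and is nonpositive somewhere in $Q^+$. Its gradient has norm $2D$, so $g\le CrD$ on $Q^+$.

Put $\lambda=4Cr/\Delta$. If $\lambda>1/2$, the first bound suffices. Otherwise, choose $y\in V_p\cap Q$ and set
$$
y^+=p+\frac{y-p}{1-\lambda}.
$$
We claim that $y^+_J\notin(V_p)_J$. Suppose instead that $z\in V_p$ has $z_J=y^+_J$. Then $z'=\lambda p+(1-\lambda)z$ lies in $V_p$ and has $z'_J=y_J$. Thinness gives $z'\in Q^+$. But $g(z')\ge\lambda D^2\ge2CrD$, a contradiction.

Since $\|y-y^+\|=O(\lambda)$ and $r=O(\lambda)$, the cube $Q_J$ lies within $O(\lambda)$ of the boundary of the convex set $(V_p)_J$. Inside a unit cube, this neighborhood has volume $O(\lambda)$. Only $O(\lambda r^{-(d-k)})$ columns can therefore occur. ∎

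### D Proof of Theorem 1

Step 1 of Algorithm 1 is correct by (F3), since the sites have diameter $O(1)$. Step 3 is correct by Lemma 2 and stores at most $t$ sites. The recursion has $O(\log(1/\varepsilon))$ levels.

An unsplit base cube stores at most $|\mathcal X_B|$ sites. Otherwise, each leaf is a child of a split cube. A split cube $Q$ accounts for at most $2^dt$ list entries and has more than $t/2$ sites that are $k(Q)$-thin. It therefore suffices to count pairs $(p,Q)$ with $p$ being $k(Q)$-thin at $Q$.

Fix $p$, the side $r$ and the value $k=k(Q)$. If $k=d$, Lemma 3 gives $O(1)$ pairs.

If $k<d$, then $L_{k+1}(Q)>t/2\ge C_1$. This implies $\Delta_Qr=\Omega(\theta_k)$, and hence $r=\Omega(\theta_k)$. Lemma 3 bounds the number of pairs by
$$
O\big(\min\{1,r^2/\theta_k\}\,r^{-(d-k)}\big).
$$

- For $k\le d-2$, this is $O(\theta_k^{-1}r^{-(d-k-2)})=O(\theta_k^{-(d-1-k)})$.
- For $k=d-1$, it is $O(\min\{1/r,\ r/\theta_k\})=O(\theta_k^{-1/2})$.

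Summing over $k$, $r$ and $p$ gives $O(|\mathcal X_B|\,\Psi\log(1/\varepsilon))$. Lemma 1 completes the proof. ∎

### E Proof of Theorem 2

Each data point is the only valid answer to itself, so the size is at least $n$. It suffices to match each remaining term of $\Psi$ separately. We may assume that its $\theta_k$ is below a small constant, since otherwise the term is $O(1)$.

For each term we construct a group of at most $n$ points in the unit ball and use only queries of bounded norm. To obtain $n$ points, take as many distant translates of the group as possible, and put leftover points far away. The bounds for the translates add.

Normalize $A$ to consist of unit vectors. Suppose a cell contains $x,y$, with midpoint $z$. Checking its constraints shows that it also contains $z+v$ whenever
$$
|a\cdot v|\le\tfrac12|a\cdot(x-y)|\quad\text{for all }a\in A. \tag{1}
$$

**The terms $1\le k\le d-2$.** Consider the finitely many subspaces $W=(A')^\perp$ with $A'\subseteq A$. Choose a subspace $F$ of dimension $d-1-k$ in general position, so that each $W$ satisfies $W\cap F=\{0\}$ or $W+F=\mathbb R^d$. Let $\pi$ be the projection onto $N=F^\perp$.

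*Claim.* There is a constant $\gamma>0$ with the following property. Suppose a cell contains distinct $x,y$ with $x-y\in F$, and let $z$ be their midpoint. For every $w\in N$ with $\|w\|\le\gamma\|x-y\|$, the cell contains a point $z+v$ with $\pi v=w$ and $\|v\|\le\|w\|/\gamma$.

To prove the claim, put $u=(x-y)/\|x-y\|$. For a small constant $\alpha$, let
$$
A'=\{a\in A:|a\cdot u|\le\alpha\},\qquad W=(A')^\perp .
$$
Finiteness of $A$ gives $\operatorname{dist}(u,W)=O(\alpha)$. The subspaces $W$ with $W\cap F=\{0\}$ stay a fixed distance from the unit sphere of $F$. For small $\alpha$ we must therefore have $W+F=\mathbb R^d$.

Choose $v\in W$ with $\pi v=w$ and $\|v\|\le C\|w\|$. If $\gamma\le\alpha/(2C)$, then (1) holds. For $a\in A'$ its left side is zero, and for the other $a$ its left side is at most $\alpha\|x-y\|/2$. This proves the claim.

Now choose $t+1$ unit vectors in the $(k+1)$-dimensional space $N$, at mutual distances at least $\lambda=\Theta(t^{-1/k})$. We have $t+1\le n$ because $t<\varepsilon^{-k/2}$. Put
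$$
\rho=16\varepsilon/\lambda^2=\Theta(\theta_k).
$$
We may assume $\rho\le\gamma/2<1$.

Let $q=\rho p+f$, where $p$ is in the group, $f\in F$ and $\|f\|\le2$. Then $\|q-p\|^2\le5$, while every other group point $p'$ satisfies
$$
\|q-p'\|^2-\|q-p\|^2=\rho\|p-p'\|^2\ge16\varepsilon .
$$
Thus $p$ is the only valid answer to $q$.

Let $F_1$ be the unit ball of $F$. Suppose a cell meets $\rho p+F_1$ in two points at distance at least $2\rho/\gamma$. Apply the claim with $w=\rho(p'-p)$. For every $p'$, the cell then contains a point $\rho p'+f$ with $f\in F$ and $\|f\|\le2$. Its list would need $t+1$ entries, which is impossible.

Each cell therefore meets $\rho p+F_1$ in a set of diameter $O(\rho)$. Every $p$ must occur in $\Omega(\rho^{-(d-1-k)})$ lists, as required.

**The term $k=d-1$.** Take a maximal $\lambda$-separated subset of the unit sphere, where $\lambda=C\sqrt\varepsilon$. For large $C$ it has at most $\varepsilon^{-(d-1)/2}$ points. The same distance identity shows that $p$ is the only valid answer on the segment
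$$
S_p=\{\rho p:1/3\le\rho\le2/3\}.
$$
Since $\varepsilon\le\theta_{d-1}$ is small, a constant fraction of the points satisfy $|a\cdot p|\ge\alpha$ for all $a\in A$, with $\alpha>0$ a constant. Fix such a point $p$.

Suppose a cell contains two points of $S_p$ at distance $L$. By (1), it contains the ball of radius $\alpha L/2$ about their midpoint. It therefore meets $S_{p'}$ whenever $\|p'-p\|\le\alpha L/2$. By maximality, there are $\Omega((L/\lambda)^{d-1})$ such points $p'$. All must be listed, so
$$
L=O(\lambda t^{1/(d-1)})=O(\theta_{d-1}^{1/2}).
$$
Hence $p$ occurs in $\Omega(\theta_{d-1}^{-1/2})$ lists.

The argument used only that the cells are polyhedra with normals in $\pm A$ and that they cover space. ∎

### F Proof of Corollary 1

The formula for $e(\beta)$ follows by substituting $t$ into $\Psi$. Write $D=d-1$ and $E=(\sqrt D-\sqrt{2\beta})^2$. Then
$$
(1-2\beta/k)(D-k)=D+2\beta-k-2\beta D/k\le E .
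$$
The choice $k=\max\{1,\lceil\sqrt{2\beta D}\rceil\}$ makes this expression at least $E-1$.

Put $x=1-\sqrt{2\beta/D}$. The term $k=D$ of $e(\beta)$ is nonnegative and at most $x\le Dx^2+1/4=E+1/4$.

Finally, $E\le D/2-\beta$ for $D/18\le\beta\le D/2$. In that range, $e(\beta)\le d/2-\beta-1/4$. ∎

### G Proof of Theorem 3

**(a)** We work in one base cube. Put $\nu=\varepsilon^{1/4}$. Divide the base cube into cubes of dyadic side $h\in(c\varepsilon^{3/4}/2,\ c\varepsilon^{3/4}]$, with $c$ a small constant.

For each such cube $Q$, let $P_Q$ be the set of sites whose Voronoi cells meet $Q$. Apply (F1) to $\operatorname{conv}P_Q$. The *rank* of $Q$ is the number of semi-axes of length at least $\nu$.

*There are $O(h^{-d}\nu^k)$ cubes of rank $k$.* This is trivial for $k=0$. For $k\ge1$, (F2) gives a set $I$ of $k$ coordinates and a point $g\in(\nu/d^2)\mathbb Z^I$ such that $(\operatorname{conv}P_Q)_I$ contains the ball of radius $\nu/(2d)$ about $g$.

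Let $G$ be the flat parallel to these coordinates through the center $x_0$ of $Q$. Define
$$
\psi(x)=\max_{p\in\mathcal X_B}(2p\cdot x-\|p\|^2)-2g\cdot x_I .
$$
By (F3), every $p\in P_Q$ has $\xi_p(x_0)=O(h)$. For $x\in G$, choosing $p\in P_Q$ extreme in the direction $x-x_0$ gives
$$
\psi(x)\ge\psi(x_0)-O(h)+\nu\|x-x_0\|/d .
$$
Thus $\psi$ attains a minimum on $G$, and every minimizer is within $O(h/\nu)$ of $x_0$.

There are $O(\nu^{-k}h^{-(d-k)})$ triples $(I,g,G)$, and each accounts for $O(\nu^{-k})$ cubes. Since $h/\nu^2=O(\nu)$, the count follows.

*Refining a cube of rank $k$.* Let $U$ be spanned by the $k$ long axes. Form $\lfloor d/(k+\sigma)\rfloor$ disjoint blocks of $k+\sigma$ coordinates. In each block, choose a $\sigma$-dimensional subspace orthogonal to $U$. By (F2), it is defined within the block by $k$ linear forms, each using at most $s$ coordinates. Add one coordinate form for each unused coordinate.

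The common kernel $Z$ of these forms is orthogonal to $U$ and has dimension
$$
u=\sigma\lfloor d/(k+\sigma)\rfloor .
$$
Cut $Q$ along each of the $d-u$ forms at spacing $c\varepsilon$. This creates $O((h/\varepsilon)^{d-u})$ leaves.

Two points of one leaf differ by $z+w$, where $z\in Z$, $\|z\|=O(h)$ and $\|w\|=O(c\varepsilon)$. For $p,p'\in P_Q$,
$$
|(p-p')\cdot(z+w)|=O(\nu h+c\varepsilon)=O(c\varepsilon).
$$
For small $c$, (F3) shows that one site serves the leaf.

Cubes of rank $k$ thus produce $O(\varepsilon^{-d}\nu^{k+u})$ leaves in total. Since $\sigma\le d/4$,
$$
k+u\ge(k+\sigma)+\frac{\sigma d}{k+\sigma}-2\sigma\ge2\sqrt{\sigma d}-2\sigma\ge\sqrt{\sigma d}.
$$
Summing over ranks and base cubes proves (a).

**(b)** Put $K=\lceil\sqrt{\sigma d}\rceil$. Let $\mathcal V_m$ be the closure, in the Grassmannian, of the $m$-dimensional subspaces spanned by $s$-sparse vectors. It is compact and semialgebraic. Its dimension is at most $\sigma m$, because semialgebraic images and closures do not increase dimension [12].

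The $K$-dimensional subspaces contained in a member of $\mathcal V_m$ form a set that is empty or has dimension at most $\sigma m+K(m-K)$. This is below $K(d-K)$ when $d-m>\sigma d/K$. Choose a $K$-dimensional subspace $N$ outside all these sets. By compactness, there is $\gamma_0>0$ such that
$$
\max_{x\in N,\ \|x\|=1}\operatorname{dist}(x,V)\ge\gamma_0
\quad\text{whenever }V\in\mathcal V_m\text{ and }d-m>\sigma d/K. \tag{2}
$$

Take the $K+1$ vertices of a regular simplex inscribed in the unit sphere of $N$. Let $F_1$ be the unit ball of $N^\perp$. Consider a leaf meeting $F_1$, with stored point $p$, and let $\Gamma$ be its intersection with $[-1,1]^d$. For each other vertex $p'$, validity gives $(p'-p)\cdot x\le C\varepsilon$ on $\Gamma$.

By linear programming duality, $p'-p$ is a sum of at most $d$ vectors $w_i$, each $s$-sparse, with
$$
w_i\cdot x\le b_i\ \text{ on }\Gamma,\qquad\sum_i b_i\le C\varepsilon .
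$$
On $\Gamma\cap F_1$, the nonnegative slacks sum to $\sum_i b_i$. Hence each $w_i\cdot x$ varies by at most $C\varepsilon$ there.

Collect these vectors over all $p'$. Repeatedly select the one farthest from the span of those already selected, stopping when that distance is below a small constant $\gamma$. Let $V$ be the final span. Each $p'-p$ is within $d\gamma$ of $V$, and these differences form a fixed basis of $N$. For small $\gamma$, (2) implies
$$
\dim V^\perp\le\sigma d/K .
$$

Let $e_i$ be the Gram–Schmidt basis of the selected vectors, and let $\lambda_i\ge\gamma$ be their successive distances. By the selection rule, the $i$th vector has the form
$$
\lambda_ie_i+\sum_{j<i}c_{ij}e_j,\qquad|c_{ij}|\le\lambda_j .
$$
If $v$ is a difference of two points of $\Gamma\cap F_1$, induction gives $\lambda_i|e_i\cdot v|\le2^iC\varepsilon$. Thus $\Gamma\cap F_1$ lies within $O(\varepsilon)$ of a translate of $V^\perp$. It can be covered by $O(\varepsilon^{-\sigma d/K})$ balls of radius $\varepsilon$.

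Covering $F_1$ requires $\Omega(\varepsilon^{-(d-K)})$ such balls. Therefore $\Omega(\varepsilon^{-(d-K-\sigma d/K)})$ leaves store a vertex of the simplex. Since $K+\sigma d/K\le2\sqrt{\sigma d}+1$, taking distant translates as in Section E proves (b). ∎
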